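# The price of stability in implicit SGD: lower bounds for proximal Robbins-Monro and Polyak-Ruppert

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit stochastic gradient descent (ISGD) is stable at every step size, and its general error bounds are as good as those of explicit SGD. We show that the two methods are nevertheless separated by a power of the sample size $n$. On bounded, possibly misspecified least-squares problems, averaged SGD has excess risk $O(1/n)$, whereas the best worst-case rate of ISGD is exactly $n^{-2/3}$. The lower bound holds in the plane, for all step sizes chosen from past data and all weighted averages of the iterates. At condition number $\kappa$, plug-in confidence intervals based on ISGD can have vanishing coverage until $n$ is of order $\kappa^2$. Minibatches of size $b$ improve the rate only to $\min\{n^{-2/3},(nb)^{-1/2}\}$. When the covariates have $2q$ moments, stability itself is the obstacle: the optimal rate among stochastic gradient methods that satisfy an Armijo condition on the sampled loss is $n^{-q/(q+1)}$.

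## 1. Introduction

Suppose that the minimizer $\theta_\star\in\mathbb R^p$ of $L(\theta)=\mathbf E\,\ell(Z,\theta)$ is to be estimated in one pass over independent copies $Z_1,\dots,Z_n$ of $Z$. Explicit SGD and ISGD use the updates

$$\theta_k=\theta_{k-1}-\gamma_k\nabla\ell(Z_k,\theta_{k-1})\qquad\text{and}\qquad \theta_k=\theta_{k-1}-\gamma_k\nabla\ell(Z_k,\theta_k),$$

respectively. The second is a proximal step on the sampled loss, so it never increases that loss. Following Lee, Lee and Won (2022), we call its last iterate proximal Robbins-Monro (proxRM) and its average $\bar\theta_n=\frac1n\sum_{k<n}\theta_k$ proximal Polyak-Ruppert (proxPR).

Existing theory suggests that this stability is free. ProxPR is asymptotically efficient (Toulis et al., 2016; Asi and Duchi, 2019). Lee et al. (2022) bound the difference between an implicit and an explicit step by $O(\gamma_k^2)$, and derive on-line confidence intervals and finite-sample bounds. Without strong convexity, their rates are $n^{-1/3}$ for proxRM and $n^{-1/2}\log n$ for proxPR. The former agrees with the rate of the idealized procedure of Toulis et al. (2021), which needs the proximity operator of $L$.

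Later work points the same way. For Lipschitz losses, Vaidyan et al. (2026) obtain the last-iterate rate $n^{-1/2}\log n$. Cesari and Colomboni (2026) show that the two updates have the same worst-case order at each constant step size in fixed dimension. Schaipp et al. (2026) prove that the stability index governing their bounds is never larger for ISGD than for SGD.

The mechanism that we exploit is known in qualitative form. A step length that depends on the current observation reweights the data, as Défossez and Bach (2014) note for normalized least mean squares. Orvieto et al. (2022) show that a particular Polyak step size rule has a biased limit for this reason. Vaškevičius and Zhivotovskiy (2023) use correlation between leverage and noise to show that constrained least squares has suboptimal dependence on the dimension. The bias of ISGD, however, vanishes with the step size, so careful tuning might make it harmless. We know of no earlier result that rules this out.

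**Contributions.** (i) We construct a three-point regression problem on which ISGD obeys a speed limit that is independent of its step sizes. (ii) We deduce that ISGD needs order $\kappa^2$ observations for plug-in inference and for the $1/n$ rate, and that this suffices for the latter up to logarithms. We also show that the proxPR bound of Lee et al. (2022) fails on part of its stated range. (iii) We determine the optimal worst-case rate of ISGD for least squares, with and without minibatches. (iv) We do the same for the whole class of Armijo-stable methods. Table 1 lists the rates.

*Table 1. Worst-case excess risk for least squares in the plane, after tuning.*

| Procedure | Bounded covariates | $2q$ moments, $q\ge2$ |
|---|---|---|
| Explicit SGD (Bach and Moulines, 2013) | $O(n^{-1})$ | $O(n^{-1})$ |
| ISGD (Lee et al., 2022) | $O(n^{-1/2}\log n)$ | – |
| ISGD (Theorem 5.1) | $\Theta(n^{-2/3})$ | $\Theta(n^{-2/3})$ |
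| Best stable method (Theorem 5.2) | $O(n^{-1})$ | $\Theta(n^{-q/(q+1)})$ |
| Minibatch ISGD (Theorem 5.3) | $\Theta(\min\{n^{-2/3},(nb)^{-1/2}\})$ | – |

## 2. Preliminary

Let $Z=(X,Y)\in\mathbb R^p\times\mathbb R$ be square integrable, and let $\ell(Z,\theta)=\frac12(Y-X^T\theta)^2$. Assume $H=\mathbf E[XX^T]\succ0$ and put $\lambda=\lambda_{\min}(H)$. The residual $\varepsilon=Y-X^T\theta_\star$ satisfies $\mathbf E[\varepsilon X]=0$. We do not assume $\mathbf E[\varepsilon\mid X]=0$. The excess risk is

$$\mathcal E(\theta)=L(\theta)-L(\theta_\star)=\tfrac12\|\theta-\theta_\star\|_H^2 .$$

All procedures start at $\theta_0=0$. The ISGD update has the closed form

$$\theta_k=\theta_{k-1}+\frac{\gamma_k}{1+\gamma_k\|X_k\|^2}\,(Y_k-X_k^T\theta_{k-1})X_k.\tag{1}$$

**Assumption A1.** $\mathbf E[\|X\|^2XX^T]\preceq H$ and $\mathbf E[\varepsilon^2XX^T]\preceq H$.

**Assumption A2.** $\|\theta_\star\|\le1$ and $\mathbf E\|X\|^{2q}\le1$, where $q\in[2,\infty]$. For $q=\infty$ the latter means $\|X\|\le1$ almost surely.

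Let $\mathcal P_q$ be the class of problems satisfying both assumptions. Then $\mathcal P_\infty\subset\mathcal P_q\subset\mathcal P_2$.

**Remark 2.1.** Our benchmark is Theorem 1 of Bach and Moulines (2013). On $\mathcal P_2$, explicit SGD with step size $1/4$ satisfies

$$\mathbf E\,\mathcal E(\bar\theta_n)\le 2(\sqrt p+1)^2/n.\tag{2}$$

**Definition 2.1.** An *ISGD estimator* is any random point in the convex hull of the iterates $\theta_0,\dots,\theta_n$ of (1), where each $\gamma_k>0$ is a function of $Z_1,\dots,Z_{k-1}$ and of independent randomization.

The step sizes may depend on $n$ and on the law of $Z$, and hence on $\theta_\star$. The averaging weights may be chosen in hindsight. The definition therefore covers proxRM, proxPR, burn-in and early stopping.

**Notation.** We write $\|u\|_A^2=u^TAu$, and $\theta^{(j)}$ for the $j$th coordinate of $\theta$. The letter $C$ denotes a universal constant.

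## 3. Discrepancy between ISGD and SGD

Let $T$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For $\kappa\ge1$ and $m_0\in(0,1]$, define the problem $\mathcal T(\kappa,m_0)$ by

$$X=\tfrac12(\kappa^{-1/2},\,T),\qquad Y=m_0+2T^2-1 .$$

It fits a line to three points of a parabola. Here $\theta_\star=(2\sqrt\kappa\,m_0,0)$ and $\varepsilon=2T^2-1=\pm1$. Both $H$ and the gradient covariance $\mathcal I=\mathbf E[\varepsilon^2XX^T]$ equal $\operatorname{diag}(\frac1{4\kappa},\frac18)$, so the condition number is of order $\kappa$. The problem belongs to $\mathcal P_\infty$ if $2\sqrt\kappa\,m_0\le1$.

We use the coordinates

$$m(\theta)=m_0-\theta^{(1)}/(2\sqrt\kappa),\qquad v(\theta)=\theta^{(2)}/2 .$$

Then $Y-X^T\theta=\varepsilon+m-Tv$ and $\mathcal E(\theta)\ge m^2/2$. Write $m_k,v_k$ for the coordinates of $\theta_k$.

**Proposition 3.1 (Speed limit).** *Run ISGD on $\mathcal T(\kappa,m_0)$ with step sizes as in Definition 2.1, and let $\delta=\min\{m_0,\kappa/(9n)\}$. With probability at least $1-2e^{-\kappa\delta/72}$,*

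$$\delta/2<m_k\le1\quad\text{and}\quad|v_k|\le2\qquad\text{for all }k\le n.$$

*On this event, every point $\hat\theta$ in the convex hull of the iterates has $m(\hat\theta)>\delta/2$ and $\mathcal E(\hat\theta)>\delta^2/8$.*

The proposition follows from a one-step estimate. For a step size $\gamma$, put $g=\gamma/4$, $t=g/(1+g/\kappa)<\kappa$ and $h=t/(1+t)<1$. Update (1) maps $(m,v)$ to

$$(m',v')=\begin{cases}\big(m+\frac t\kappa(1-m),\ \ v\big),&T=0,\\[2pt] \big(m-\frac h\kappa(1+m-Tv),\ \ (1-h)v+hT(1+m)\big),&T=\pm1.\end{cases}\tag{3}$$

**Lemma 3.1.** *Let $0\le m\le1$ and $|v|\le2$. For every $\gamma>0$ we have $m'\le1$, $|v'|\le2$ and*

$$\mathbf E\,e^{-\kappa m'/18}\le(1+m^2/8)\,e^{-\kappa m/18}.$$

The proof shows that the mean progress $\mathbf E[m-m']$ is at most $(3hm-h^2)/(2\kappa)$. The negative term comes from the $O(\gamma^2)$ remainder in Lee et al. (2022, Proposition 3.1). It caps the progress at $9m^2/(8\kappa)$ for every step size. Explicit SGD with a constant step size makes progress of order $m/\kappa$.

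For the matching upper bounds, consider the damped iteration

$$\theta_k=\theta_{k-1}-\gamma\,\omega(\gamma\|X_k\|^2)\,\nabla\ell(Z_k,\theta_{k-1}),\qquad (1-x)_+\le\omega(x)\le\min\{1,1/x\}.\tag{4}$$

The choice $\omega(x)=1/(1+x)$ is ISGD. We call the choice $\omega(x)=\min\{1,1/x\}$ *capped SGD*.

**Proposition 3.2 (Cost of damping).** *Under Assumption A1, let $\gamma\le1/2$ and $0\le n_0\le n$. The average $\bar\theta_{n_0,n}=\frac1n\sum_{k=n_0}^{n_0+n-1}\theta_k$ of (4) satisfies*

$$\mathbf E\,\mathcal E(\bar\theta_{n_0,n})\le\frac{6e^{-\gamma\lambda n_0/4}\|\theta_\star\|^2}{\gamma n}+\frac{12p}{n}+48\,\mathbf E\big[(1-\omega(\gamma\|X\|^2))^2\big].$$

*The last expectation is at most $\gamma^2$ for ISGD on $\mathcal P_2$, and at most $\gamma^q$ for capped SGD on $\mathcal P_q$.*

## 4. Strongly convex objectives

### 4.1. Point estimation

We begin with a fixed, well-conditioned problem.

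**Theorem 4.1 (Range of the learning rate).** *On $\mathcal T(1,1)$, proxPR with $\gamma_k=\gamma_1k^{-\alpha}$, $\alpha>0$, satisfies*

$$\liminf_{n\to\infty}n^{2\alpha}\,\mathbf E\|\bar\theta_n-\theta_\star\|^2\ge\gamma_1^2/16 .$$

**Remark 4.1.** This problem meets the hypotheses of Lee et al. (2022, Theorem 4.5) with $M=0$, and $\operatorname{tr}(H^{-1}\mathcal IH^{-1})=12$. That theorem, with the discussion after it, asserts a mean squared error of at most $(12+o(1))/n$ for all $\alpha\in(1/3,1)$. The assertion is false for $\alpha<1/2$, and for $\alpha=1/2$ with $\gamma_1\ge14$. The constants there involve $\sum_k\gamma_k^2$, which diverges in this range. Theorem 4.1 shows that no finite constants can replace them.

On a fixed problem, a larger exponent removes the difficulty asymptotically. The next result says how large $n$ must be before any tuning can do so.

**Theorem 4.2 (Sample size for the $1/n$ rate).**

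*(a) On $\mathcal T(\kappa,\frac1{2\sqrt\kappa})\in\mathcal P_\infty$, every ISGD estimator satisfies*

$$n\,\mathcal E(\hat\theta)\ge\min\Big\{\frac{n}{32\kappa},\frac{\kappa^2}{648n}\Big\}$$

*with probability at least $1-2\exp(-\min\{\sqrt\kappa/144,\ \kappa^2/(648n)\})$.*

*(b) On $\mathcal P_2$, if $n\ge4$ and $\lambda\sqrt n\ge2\log n$, then ISGD with $\gamma=n^{-1/2}$ satisfies $\mathbf E\,\mathcal E(\bar\theta_{n,n})\le(12p+54)/n$.*

Thus $n\mathcal E(\hat\theta)\to\infty$ in probability when $\kappa\ll n\ll\kappa^2$, and the upper threshold is sharp up to logarithms. In contrast, (2) holds for every $n$.

### 4.2. Inference

Lee et al. (2022) estimate $H$ and $\mathcal I$ on-line by

$$\hat H_n=\frac1n\sum_{k=1}^nX_kX_k^T,\qquad\hat I_n=\frac1n\sum_{k=1}^n(Y_k-X_k^T\theta_{k-1})^2X_kX_k^T.$$

They raise the small eigenvalues of $\hat H_n$ to obtain a positive definite $\tilde H_n\succeq\hat H_n$. For a normal quantile $z>0$, their proxPR interval for $\theta_\star^{(1)}$ is

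$$\hat\theta^{(1)}\pm z\sqrt{[\tilde H_n^{-1}\hat I_n\tilde H_n^{-1}]_{11}/n},\tag{5}$$

with $\hat\theta=\bar\theta_n$.

**Theorem 4.3 (Loss of coverage).** *Consider $\mathcal T(\kappa,m_0)$ with $\kappa/(9m_0)\le n\le\kappa^2/(102z)^2$. For every ISGD estimator $\hat\theta$ and every positive definite $\tilde H_n\succeq\hat H_n$, the coverage probability of (5) is at most*

$$2e^{-\kappa^2/(648n)}+2e^{-n/8}.$$

For the problem of Theorem 4.2(a), the coverage therefore tends to zero when $\kappa^{3/2}\le n\ll\kappa^2$.

## 5. Non-strongly convex objectives

We now seek rates that are uniform in $\lambda$.

### 5.1. Proximal Robbins-Monro and Polyak-Ruppert

**Theorem 5.1 (Optimal rate of ISGD).**

*(a) For each $n$ there is a problem in $\mathcal P_\infty$ with $p=2$ on which every ISGD estimator satisfies*

$$\mathbf P\big(\mathcal E(\hat\theta)\ge n^{-2/3}/88\big)\ge1-2\exp(-n^{1/3}/88).$$

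*(b) On $\mathcal P_2$, proxPR with $\gamma=\frac12n^{-1/3}$ satisfies $\mathbf E\,\mathcal E(\bar\theta_n)\le24n^{-2/3}+12p/n$.*

The problem in (a) does not depend on the tuning. It has to depend on $n$, by Theorem 4.2(b).

**Remark 5.1.** The idealized procedure of Toulis et al. (2021) is

$$\theta_k=\theta_{k-1}-\gamma\nabla\ell(Z_k,\operatorname{prox}_{\gamma L}(\theta_{k-1})).$$

Put $B=(I+\gamma H)^{-1/2}$, so that $\operatorname{prox}_{\gamma L}(\theta)-\theta_\star=B^2(\theta-\theta_\star)$. Then $B\theta_k$ is explicit SGD for the problem with covariate $BX$, residual $\varepsilon$ and minimizer $B\theta_\star$. This transformation preserves $\mathcal P_\infty$ and reduces the excess risk by a factor of at most $(1+\gamma)^2$. By (2), the averaged idealized procedure with $\gamma=1/4$ has rate $O(p/n)$ on $\mathcal P_\infty$. Passing to the feasible procedure thus costs a factor of $n^{1/3}$.

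### 5.2. Other stable procedures

**Definition 5.1.** Let $c\in(0,\frac12]$. A sequence $\theta_0=0,\theta_1,\dots,\theta_n$ is *$c$-stable* if for each $k$ there is $\eta_k\ge0$ such that $\theta_k=\theta_{k-1}-\eta_k\nabla\ell(Z_k,\theta_{k-1})$ and

$$\ell(Z_k,\theta_k)\le\ell(Z_k,\theta_{k-1})-c\,\eta_k\|\nabla\ell(Z_k,\theta_{k-1})\|^2 .$$

The $\eta_k$ may depend on $\theta_\star$ and on the entire sample, including future observations. When the gradient is nonzero, the inequality is equivalent to $\eta_k\|X_k\|^2\le2-2c$. The class contains ISGD with arbitrary step sizes, iteration (4), and the truncated model of Asi and Duchi (2019). It also contains stochastic Armijo line search (Vaswani et al., 2019).

On $\mathcal P_\infty$, explicit SGD with step size $1/4$ is itself stable. When only finitely many moments are controlled, no stable method can match (2).

**Theorem 5.2 (Price of stability).** *Let $2\le q<\infty$.*

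*(a) Let $W\ge1$, $n\ge2^q$ and $\pi=\big(c/(24Wn)\big)^{q/(q+1)}$. There is a problem in $\mathcal P_q$ with $p=2$ for which the following holds with probability at least $\max\{\frac12,1-e^{-n\pi/3}\}$. Every combination $\hat\theta=\sum_jw_j\vartheta_j$ of terms $\vartheta_j$ of $c$-stable sequences with $\sum_j|w_j|\le W$ satisfies*

$$\mathcal E(\hat\theta)\ge\pi/64 .$$

*(b) On $\mathcal P_q$, capped SGD with $\gamma=\frac12n^{-1/(q+1)}$ satisfies $\mathbf E\,\mathcal E(\bar\theta_n)\le24n^{-q/(q+1)}+12p/n$.*

Part (a) allows signed weights and several runs, so it covers Richardson-Romberg extrapolation with bounded coefficients. Together, Theorems 5.1 and 5.2 show that ISGD is rate-optimal among stable methods when $q=2$. Unlike capped SGD, it gains nothing from further moments.

### 5.3. Minibatches

Split the sample into consecutive batches $B_1,\dots,B_N$ and let

$$\theta_k=\operatorname*{argmin}_\theta\Big\{\sum_{i\in B_k}\ell(Z_i,\theta)+\frac1{2\gamma_k}\|\theta-\theta_{k-1}\|^2\Big\}.\tag{6}$$

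For Lipschitz convex losses this method attains the optimal rate $n^{-1/2}$ at every batch size (Wang et al., 2017). For least squares the batch size matters.

**Theorem 5.3 (Optimal rate of minibatch ISGD).** *Let $p\ge2$, $1\le b\le n$ and*

$$r=\min\big\{n^{-2/3},\sqrt{p/(nb)}\big\}.$$

*(a) There is a problem in $\mathcal P_\infty$ on which $\mathbf E\,\mathcal E(\hat\theta)\ge2^{-14}r$ for all deterministic batch sizes $|B_k|\le b$, all deterministic step sizes, and all deterministic convex combinations $\hat\theta$ of the iterates (6).*

*(b) If $n=Nb$, then batches of size $b$ and $\gamma=1/(6nr)$ give, on $\mathcal P_\infty$,*

$$\mathbf E\,\mathcal E\Big(\frac1N\sum_{k=1}^N\theta_k\Big)\le C\Big(r+\frac pn\Big).$$

In fixed dimension the two bounds match for every $b$. Batching first helps at $b\asymp n^{1/3}$, and it restores the rate $1/n$ only at $b\asymp n$.

## 6. Conclusion

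The $O(\gamma^2)$ difference between an implicit and an explicit step disappears from the limit laws, but it determines the worst-case finite-sample behavior of ISGD. It limits the least-squares rate to $n^{-2/3}$ and delays plug-in inference until $n$ is of order $\kappa^2$. Our examples rely on misspecification. If $\mathbf E[\varepsilon\mid X]=0$, the drift $\mu$ in Appendix A.3 vanishes, and the last term of Proposition 3.2 can be dropped. The lower bounds do not cover preconditioned or multi-pass methods, and the constants have not been optimized.

## A. Proofs of main results

### A.1. Preliminary

The upper bounds use two lemmas, proved in Appendix B. Let $(Q_k,\zeta_k)$ be independent copies of $(Q,\zeta)$, where $Q$ is a symmetric $p\times p$ matrix with $0\preceq Q\preceq I$ and $\zeta$ is a square-integrable vector. Put

$$\bar Q=\mathbf EQ,\qquad M=I-\bar Q,\qquad\mu=\mathbf E\zeta.$$

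Let $\Delta_k=Q_k\Delta_{k-1}+\zeta_k$, with $\Delta_0$ deterministic.

**Lemma A.1.** *Suppose $M\succ0$ and $\operatorname{Cov}\zeta\preceq\nu M+F$, where $\nu\ge0$ and $F\succeq0$. For $0\le n_0\le N$ let*

$$A=e^{-n_0\lambda_{\min}(M)/2}\|\Delta_0\|^2+\nu p+4N(\mu^TM^{-1}\mu+\operatorname{tr}F).$$

*Then $\mathbf E\|\Delta_k\|^2\le2A$ for $n_0\le k\le n_0+N$, and*

$$\mathbf E\Big\|\frac1N\sum_{k=n_0}^{n_0+N-1}\Delta_k\Big\|_M^2\le\frac{6A}N.$$

**Lemma A.2.** *For a problem in $\mathcal P_\infty$ and $\gamma\le1/6$, let*

$$Q=\Big(I+\gamma\sum_{i\le b}X_iX_i^T\Big)^{-1},\qquad\zeta=\gamma Q\sum_{i\le b}\varepsilon_iX_i,\qquad\tau=\min\{\gamma,2p/b\}.$$

*Then $M\succ0$ and:*

1. *$b\gamma\,\bar QH\bar Q\preceq2M$ and $b\gamma\,\mathbf E[QHQ]\preceq2I$;*
2. *$\mu^TM^{-1}\mu\le2b\gamma^2\tau$ and $\|\mu\|_H^2\le4\gamma\tau$;*
3. *$\mathbf E\|\zeta\|_H^2\le6\tau$;*
4. *$\operatorname{Cov}\zeta\preceq4\gamma M+F$ for some $F\succeq0$ with $\operatorname{tr}F\le12b\gamma^2\tau$.*

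### A.2. Proof of Proposition 3.1

Let $s=\kappa/18$. If $s\delta<2$, the claimed probability is negative and there is nothing to prove. Otherwise $x^2e^{-sx}$ decreases on $[\delta,\infty)$. With $\Psi(m)=e^{-sm}+e^{-s\delta}$, it follows that $m^2e^{-sm}\le\delta^2\Psi(m)$ for all $m\ge0$.

Let $\sigma=\inf\{k:m_k\le\delta/2\}$. By Lemma 3.1 and induction, $0\le m_k\le1$ and $|v_k|\le2$ for $k<\sigma$. Since $\gamma_{k+1}$ is determined by the past $\mathcal F_k$, the lemma also gives, on $\{k<\sigma\}$,

$$\mathbf E[\Psi(m_{k+1})\mid\mathcal F_k]\le\Psi(m_k)+\tfrac18m_k^2e^{-sm_k}\le e^{\delta^2/8}\Psi(m_k).$$

Hence $e^{-(k\wedge\sigma)\delta^2/8}\Psi(m_{k\wedge\sigma})$ is a nonnegative supermartingale. Its initial value is at most $2e^{-s\delta}$. On $\{\sigma\le n\}$, its value at time $n$ is at least $e^{-n\delta^2/8-s\delta/2}$. Using $n\delta\le\kappa/9$, we obtain

$$\mathbf P(\sigma\le n)\le2\exp\Big(\frac{n\delta^2}8-\frac{\kappa\delta}{36}\Big)\le2e^{-\kappa\delta/72}.$$

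The last assertion holds because $m(\cdot)$ is affine. ∎

### A.3. Proof of Proposition 3.2

Write $\omega=\omega(\gamma\|X\|^2)$. The error $\Delta_k=\theta_k-\theta_\star$ follows the recursion of Appendix A.1 with $Q=I-\gamma\omega XX^T$ and $\zeta=\gamma\omega\varepsilon X$. By Assumption A1,

$$M\succeq\gamma H-\gamma^2\mathbf E[\|X\|^2XX^T]\succeq\gamma H/2,\qquad\operatorname{Cov}\zeta\preceq\gamma^2H\preceq2\gamma M.$$

Since $\mathbf E[\varepsilon X]=0$, we have $\mu=-\gamma\mathbf E[(1-\omega)\varepsilon X]$. The Cauchy-Schwarz inequality gives $(u^T\mu)^2\le\gamma^2\,\mathbf E(1-\omega)^2\,\|u\|_H^2$ for all $u$. Therefore $\mu^TM^{-1}\mu\le2\gamma\,\mathbf E(1-\omega)^2$. Now apply Lemma A.1 with $N=n$, $\nu=2\gamma$ and $F=0$, and use $\mathcal E(\theta)\le\|\theta-\theta_\star\|_M^2/\gamma$.

For ISGD, $1-\omega\le\gamma\|X\|^2$, so $\mathbf E(1-\omega)^2\le\gamma^2$. For capped SGD, $\mathbf E(1-\omega)^2\le\mathbf P(\gamma\|X\|^2>1)\le\gamma^q$. ∎

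### A.4. Proof of Theorem 4.1

Taking expectations in (3) with $\kappa=1$ gives $\mathbf Em_k=(1-c_k)\mathbf Em_{k-1}+c_kd_k$, where

$$c_k=\frac{t_k+h_k}2\in[0,1],\qquad d_k=\frac{t_k-h_k}{t_k+h_k}=\frac{\gamma_k}{8+3\gamma_k}.$$

Since $m_0=1\ge d_1\ge d_2\ge\cdots$, induction gives $\mathbf Em_k\ge d_n$ for all $k\le n$. By Jensen's inequality, $\mathbf E\|\bar\theta_n-\theta_\star\|^2\ge4d_n^2\sim\gamma_n^2/16$. ∎

### A.5. Proofs of Theorems 4.2 and 5.1

Theorem 4.2(a) is Proposition 3.1 with $m_0=1/(2\sqrt\kappa)$.

For Theorem 5.1(a), take $m_0=(36n)^{-1/3}$ and $\kappa=1/(4m_0^2)\ge1$. Then $\|\theta_\star\|=1$ and $\delta=m_0=\kappa/(9n)$. Moreover,

$$\frac{\delta^2}8\ge\frac{n^{-2/3}}{88},\qquad\frac{\kappa\delta}{72}=\frac{(36n)^{1/3}}{288}\ge\frac{n^{1/3}}{88}.$$

Part (b) of each theorem is Proposition 3.2 at the stated step size, with $n_0=n$ and $n_0=0$ respectively. ∎

### A.6. Proof of Theorem 4.3

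Here $\delta=\kappa/(9n)$. Let $\bar T=\frac1n\sum_kT_k$. By Hoeffding's inequality, $\mathbf P(|\bar T|>\frac12)\le2e^{-n/8}$. It suffices to show that (5) misses $\theta_\star^{(1)}$ when $|\bar T|\le\frac12$ and the event of Proposition 3.1 occurs.

On that event, $|Y_k-X_k^T\theta_{k-1}|\le4$ for all $k\le n$. Hence $\hat I_n\preceq16\tilde H_n$ and $\tilde H_n^{-1}\hat I_n\tilde H_n^{-1}\preceq16\tilde H_n^{-1}$. Since $\frac1n\sum_kT_k^2\ge|\bar T|$, for every $u\in\mathbb R^2$ we have

$$4u^T\tilde H_nu\ge\frac{u_1^2}\kappa+\frac{2\bar Tu_1u_2}{\sqrt\kappa}+|\bar T|u_2^2\ge(1-|\bar T|)\frac{u_1^2}\kappa\ge\frac{u_1^2}{2\kappa}.$$

Thus $[\tilde H_n^{-1}]_{11}\le8\kappa$, and the half-width of (5) is at most $z\sqrt{128\kappa/n}$. On the other hand,

$$\theta_\star^{(1)}-\hat\theta^{(1)}=2\sqrt\kappa\,m(\hat\theta)>\frac{\kappa^{3/2}}{9n}\ge z\sqrt{128\kappa/n},$$

because $\kappa\ge102z\sqrt n$ and $102>9\sqrt{128}$. ∎

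### A.7. Proof of Theorem 5.2

Part (b) follows from Proposition 3.2. For (a), we place the signal on rare observations of large norm.

*The problem.* Let $a=(24Wn/c)^{1/(q+1)}\ge2$, so that $\pi=a^{-q}\le a^{-2}$. Put

$$\rho=\sqrt\pi,\qquad\beta=\frac{1-\pi}2+\pi a\in[\tfrac12,1],\qquad y=\frac\beta{\rho a}.$$

Then $\rho\le y\le1/(\rho a)$. The law of $(X,Y)$ has four atoms:

- two *common* atoms, $X=\frac12(\rho,0)$ and $X=\frac12(0,1)$, each with $Y=0$ and probability $(1-\pi)/2$;
- two *rare* atoms, $X=\frac{\sqrt a}2(\rho,S)$ for $S=\pm1$, each with $Y=\frac{\sqrt a}2y$ and probability $\pi/2$.

With $D=\frac14\operatorname{diag}(\pi,1)$, the two groups contribute $\frac{1-\pi}2D$ and $\pi aD$ to $H$. Thus $H=\beta D$. Also $\mathbf E[YX]=(\pi\beta/4,0)$, so $\theta_\star=(1,0)$.

On common atoms, $\|X\|^2\le\frac14$ and $\varepsilon^2\le\frac1{16}$. On rare atoms, $\|X\|^2\le\frac{3a}8$ and $\varepsilon^2=\frac a4(y-\rho)^2\le\frac1{4\pi a}$. Therefore

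$$\mathbf E[\|X\|^2XX^T]\preceq(\tfrac18+\tfrac38\pi a^2)D\preceq H,\qquad\mathbf E[\varepsilon^2XX^T]\preceq(\tfrac1{32}+\tfrac14)D\preceq H,$$

and $\mathbf E\|X\|^{2q}\le4^{-q}+(3/8)^q\le1$. So the problem belongs to $\mathcal P_q$.

*One stable step.* Write $\theta=(u,v)$, and suppose $|u|\le1$ and $|v|\le V:=2y/c$. A step that moves has $\eta\|X\|^2\in[0,2-2c]$. On a common atom, it multiplies one coordinate by a number in $[-1,1]$. On a rare atom, for some $t\in[0,2-2c]$,

$$u'=u+t\rho(y-\rho u-Sv),\qquad v'=(1-t)v+tS(y-\rho u).$$

Here $|y-\rho u|\le2y=cV$. Since $|1-t|+ct\le1$ on $[0,2-2c]$, we get $|v'|\le V$. Furthermore,

$$|u'-u|\le2\rho(1+c)V\le\frac{6\rho y}c\le\frac6{ca}.$$

*Conclusion.* The number $K$ of rare observations is binomial with mean $n\pi=ca/(24W)$. By the Markov and Chernoff inequalities, $K\le2n\pi$ with the stated probability. On this event, induction shows that every term of every $c$-stable sequence has $|v|\le V$ and $|u|\le6K/(ca)\le1/(2W)$. Hence $|\hat\theta^{(1)}|\le\frac12$, and $\mathcal E(\hat\theta)\ge H_{11}/8\ge\pi/64$. ∎

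### A.8. Proof of Theorem 5.3

The error of (6) satisfies $\Delta_k=Q_k\Delta_{k-1}+\zeta_k$, where $(Q_k,\zeta_k)$ is formed from batch $k$ as in Lemma A.2.

**Part (a).** Put $d=p-1$ and

$$s=\max\{n^{-1/3},\sqrt{b/(nd)}\}\le1,\qquad\delta=\frac s{32},\qquad\pi=\frac1{ns^3}\le1,\qquad\kappa=\frac1{4\delta^2}.$$

These choices give

$$\delta(1+\pi b/d)\le\tfrac1{16},\qquad64\pi n\delta^4\le\delta/2.\tag{7}$$

With probability $1-\pi$, let $(X,Y)=(0,0)$. Otherwise call the observation *active*, and let

$$X=\tfrac12(\kappa^{-1/2},Te_J),\qquad Y=\delta+2T^2-1.$$

Here $T$ is as in Section 3, and $e_J$ is an independent, uniformly chosen coordinate vector of $\mathbb R^d$. This problem is in $\mathcal P_\infty$, with $\theta_\star=(1,0,\dots,0)$. For $m(\theta)=\delta-\theta^{(1)}/(2\sqrt\kappa)$, we have $\mathcal E(\theta)\ge\pi m(\theta)^2/2$.

*One batch.* Consider a batch of size $b'\le b$ with step size $4g$. Let $K$ be the number of active observations, and let $N_0$ count those with $T_i=0$. For $1\le j\le d$, let $N_j=\sum T_i^2$ and $\Sigma_j=\sum T_i$, both summed over the active observations with $J_i=j$. Put

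$$U=K-2N_0,\qquad V=\sum_{j=1}^d\frac{\Sigma_j^2}{1/g+N_j}\in[0,K],\qquad a=K+\frac\kappa g.$$

Then

$$Q^{-1}=\begin{pmatrix}1+gK/\kappa&g\kappa^{-1/2}\Sigma^T\\ g\kappa^{-1/2}\Sigma&\operatorname{diag}(1+gN_j)\end{pmatrix},\qquad\zeta=2g\,Q\begin{pmatrix}\kappa^{-1/2}U\\ \Sigma\end{pmatrix}.$$

Taking the Schur complement of the diagonal block gives

$$1-Q_{11}=\frac{K-V}{a-V}\le\frac Ka,\qquad\frac{\zeta^{(1)}}{2\sqrt\kappa}=\frac{U-V}{a-V}=\frac Ua-\frac Va\cdot\frac{a-U}{a-V}.\tag{8}$$

The symmetry $T\mapsto-T$ makes $\mathbf EQ$ block diagonal. The batch therefore maps $\mathbf Em$ to $\Phi(\mathbf Em)$, where

$$\Phi(x)=x\,\mathbf EQ_{11}-\mathbf E\zeta^{(1)}/(2\sqrt\kappa).$$

*The drift.* For $K\ge1$ let $\phi(K)=\big(1/g+1+(K-1)/d\big)^{-1}$. We claim that

$$\mathbf E\Big[V\,\frac{a-U}{a-V}\ \Big|\ K\Big]\ge\frac{K\phi(K)}8.\tag{9}$$

If $K=1$, then with probability $\frac12$ we have $U=1$ and $V=\phi(1)$. The ratio in (9) is then at least $\kappa/(\kappa+1)\ge\frac12$, which proves the claim in this case.

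If $K\ge2$, the ratio is at least $(a-U)/a\ge N_0/K$. Averaging over the signs of the $T_i$ replaces $V$ by $\sum_iT_i^2/(1/g+N_{J_i})$. Label the active observations $1,\dots,K$. By exchangeability,

$$\mathbf E[VN_0\mid K]=\frac{K(K-1)}4\,\mathbf E\Big[\frac1{1/g+N_{J_1}}\ \Big|\ K,\ T_1\ne0,\ T_2=0\Big]\ge\frac{K(K-1)}4\phi(K).$$

The last step is Jensen's inequality, since the conditional mean of $N_{J_1}$ is $1+(K-2)/(2d)$. As $K-1\ge K/2$, (9) follows.

*The speed limit.* Let $K^*=1+\operatorname{Bin}(b'-1,\pi)$ and $a^*=K^*+\kappa/g$. Batches with $K=0$ do not move the iterate. Use (8), (9), $\mathbf E[U\mid K]=0$ and the identity $\mathbf E[Kf(K)]=\pi b'\,\mathbf Ef(K^*)$ to get

$$\delta-\Phi(\delta)\le\pi b'\,\mathbf E\Big[\frac{\delta-\phi(K^*)/8}{a^*}\Big]\le\pi b'\,\mathbf E\Big[\frac1{a^*}\Big]\Big(\delta-\frac1{8(1/g+1+\pi b/d)}\Big).$$

For the second inequality, note that $1/a^*$ and $\phi(K^*)$ both decrease in $K^*$, so their covariance is nonnegative. Then apply Jensen's inequality to $\phi$.

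If $g\ge16\delta$, the last bracket is nonpositive by (7). Otherwise $1/a^*\le g/\kappa\le64\delta^3$. In both cases $\delta-\Phi(\delta)\le64\pi b'\delta^4$. Since $\Phi$ is affine with slope in $[0,1]$,

$$(\delta-\Phi(x))_+\le(\delta-x)_++64\pi b'\delta^4\qquad\text{for all }x.$$

Start from $m(\theta_0)=\delta$ and sum over the batches. By (7), $\mathbf E\,m(\theta_k)\ge\delta/2$ for every $k$, and the same holds for $\hat\theta$. Hence

$$\mathbf E\,\mathcal E(\hat\theta)\ge\frac{\pi\delta^2}8=\frac{2^{-13}}{ns}\ge2^{-14}r.$$

**Part (b).** The step size equals $\frac16\max\{n^{-1/3},\sqrt{b/(np)}\}$. Thus $\gamma\le\frac16$ and $\gamma\tau\le r$. By Lemma A.2, Lemma A.1 applies with $n_0=0$ and $A\le1+4\gamma p+56n\gamma^2\tau$. Decompose

$$\frac1N\sum_{k=1}^N\Delta_k=\bar Q\,\frac1N\sum_{k=0}^{N-1}\Delta_k+\frac1N\sum_{k=1}^N(Q_k-\bar Q)\Delta_{k-1}+\frac1N\sum_{k=1}^N\zeta_k.$$

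We bound the expected squared $H$-norm of each term using the two lemmas. The first is at most $12A/(\gamma n)$. The second term is a sum of martingale differences and contributes at most $4A/(\gamma n)$. The third contributes at most $4\gamma\tau+6\tau/N\le4\gamma\tau+12p/n$. The expected excess risk is therefore at most

$$C\Big(\frac1{\gamma n}+\frac pn+\gamma\tau\Big)\le C\Big(7r+\frac pn\Big).\qquad∎$$

## B. Proofs of technical lemmas

**Proof of Lemma 3.1.** Since $1+m-Tv\ge m-1$, both cases of (3) give $m'\le1$. Also $|v'|\le2(1-h)+2h=2$.

Define $\xi=-(h+h^2)(1-m)$ if $T=0$, and $\xi=h(1+m-Tv)$ otherwise. Since $t=h/(1-h)\ge h+h^2$, we have $\kappa(m-m')\le\xi$. Moreover, $|\xi|\le4$ and

$$\mathbf E\xi=hm-\tfrac12h^2(1-m)\le\tfrac32hm-\tfrac12h^2,$$

$$\mathbf E\xi^2\le\tfrac12h^2\big[4(1-m)^2+(1+m)^2+4\big]\le\tfrac92h^2.$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now yields

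$$\mathbf Ee^{\xi/18}\le1+\tfrac1{18}\big(\tfrac32hm-\tfrac14h^2\big)\le1+\tfrac18m^2.\qquad∎$$

**Proof of Lemma A.1.** We adapt the covariance argument for averaged least squares (Bach and Moulines, 2013; Jain et al., 2018) to noise with nonzero mean. Write $\Delta_k=f_k+g_k$, where $f_0=\Delta_0$, $g_0=0$ and

$$f_k=Q_kf_{k-1}+\mu,\qquad g_k=Q_kg_{k-1}+\zeta_k-\mu.$$

We have $\mathbf EQ^2\preceq I-M$ and $2\mu^T\bar Qf\le\frac12\|f\|_M^2+2\mu^T\bar Q^2M^{-1}\mu$. Also $2\bar Q^2M^{-1}+I\preceq2M^{-1}$. So for fixed $f$,

$$\mathbf E\|Qf+\mu\|^2\le\|f\|^2-\tfrac12\|f\|_M^2+2\mu^TM^{-1}\mu.$$

Consequently $\mathbf E\|f_k\|^2\le e^{-k\lambda_{\min}(M)/2}\|\Delta_0\|^2+2k\,\mu^TM^{-1}\mu$.

The vector $g_{k-1}$ is centered and independent of $(Q_k,\zeta_k)$. Hence $\Gamma_k=\mathbf E[g_kg_k^T]$ satisfies $\Gamma_k=\mathbf E[Q\Gamma_{k-1}Q]+\operatorname{Cov}\zeta$. By induction, $\Gamma_k\preceq\nu I+F_k$, where $F_0=0$ and $F_k=\mathbf E[QF_{k-1}Q]+F$. Since $\operatorname{tr}F_k\le k\operatorname{tr}F$ and $k\le2N$, we obtain $\mathbf E\|\Delta_k\|^2\le2A$.

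It remains to bound the mean and the variance of the average. First,

$$\mathbf E\Delta_k=\bar Q^k\Delta_0+(I-\bar Q^k)M^{-1}\mu.$$

The matrix $G=\sum_{j<N}\bar Q^j$ satisfies $GMG\preceq NI$. The mean of the average therefore has squared $M$-norm at most

$$2\|\bar Q^{n_0}\Delta_0\|^2/N+2\mu^TM^{-1}\mu\le2A/N.$$

Next let $e_k=\Delta_k-\mathbf E\Delta_k$. The conditional mean of $e_{k+j}$ given $e_k$ is $\bar Q^je_k$, and $M\sum_{j=0}^J\bar Q^j\preceq I$ for every $J$. Summing over the averaging window,

$$\mathbf E\Big\|\sum_ke_k\Big\|_M^2\le2\sum_k\mathbf E\|e_k\|^2\le4NA.$$

The two contributions add up to at most $6A/N$. ∎

**Proof of Lemma A.2.** For $j\ge0$ define

$$S_j=\gamma\sum_{i\le j}X_iX_i^T,\qquad R_j=(I+S_j)^{-1},\qquad w_j=\gamma R_j\sum_{i\le j}\varepsilon_iX_i,\qquad G_j=\mathbf E[R_jHR_j].$$

Thus $Q=R_b$ and $\zeta=w_b$. With $h_j=\gamma X_j^TR_{j-1}X_j\in[0,\gamma]$, the Sherman-Morrison formula gives

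$$R_jX_j=\frac{R_{j-1}X_j}{1+h_j},\qquad w_j-w_{j-1}=\gamma R_jX_j(\varepsilon_j-X_j^Tw_{j-1}).\tag{10}$$

*Resolvent bounds.* Completing the square shows that, for $S\succeq0$ and all $u,x$,

$$x^TS(I+S)^{-1}x\ge2u^TSx-u^T(S+S^2)u.$$

Apply this to $S_j$ with $u=((1+\gamma)I+j\gamma H)^{-1}x$. Take expectations, using $\mathbf ES_j=j\gamma H$ and $\mathbf ES_j^2\preceq j\gamma^2H+(j\gamma H)^2$. Since $H\preceq I$, the result is

$$\mathbf ER_j\preceq\Big(I+\frac{j\gamma H}{1+\gamma}\Big)^{-1}\preceq\Big(I+\frac{j\gamma H}2\Big)^{-1}\preceq\frac2{(j+1)\gamma}H^{-1}.\tag{11}$$

In particular $M\succ0$. Since $\operatorname{tr}H\le1$, for $j\ge b-1$ we also have

$$\mathbf E[h_{j+1}\varepsilon_{j+1}^2]\le\gamma\operatorname{tr}(H\,\mathbf ER_j)=\mathbf Eh_{j+1}\le\tau.\tag{12}$$

By (10), exchangeability and $(1+\gamma)^2\le2$,

$$j\gamma G_{j-1}=j\gamma\,\mathbf E[R_{j-1}X_jX_j^TR_{j-1}]\preceq2\,\mathbf E[R_jS_jR_j]=2\,\mathbf E[R_j-R_j^2].\tag{13}$$

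For $j=b$, (13) and (11) give

$$b\gamma G_{b-1}\preceq2M,\qquad b\gamma G_{b-1}\preceq2\bar Q\preceq4(b\gamma H)^{-1}.\tag{14}$$

*Item 1.* By (11), $b\gamma H\preceq2(\bar Q^{-1}-I)$. Hence $b\gamma\bar QH\bar Q\preceq2(\bar Q-\bar Q^2)\preceq2M$. The second inequality follows from (13) with $j=b+1$.

*Item 2.* Exchangeability, (10) and $\mathbf E[\varepsilon X]=0$ give

$$\mu=b\gamma\,\mathbf E[\varepsilon_bR_bX_b]=-b\gamma\,\mathbf E\Big[\frac{h_b}{1+h_b}\,\varepsilon_bR_{b-1}X_b\Big].$$

By (12), $\mathbf Eh_b^2\le\gamma\tau$. The Cauchy-Schwarz inequality and Assumption A1 then give $\mu\mu^T\preceq b^2\gamma^3\tau\,G_{b-1}$. Both claims follow from (14).

*Item 3.* This is a leave-one-out bound for ridge regression, in the manner of Vaškevičius and Zhivotovskiy (2023, Theorem 2.2). Fix $j\ge b-1$. Write $\varepsilon=\varepsilon_{j+1}$, $h=h_{j+1}$ and $f=X_{j+1}^Tw_{j+1}$. The definition of $w_{j+1}$ implies

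$$\sum_{i\le j+1}\varepsilon_iX_i^Tw_{j+1}\ge\sum_{i\le j+1}(X_i^Tw_{j+1})^2,$$

so $\mathbf E[\varepsilon f]\ge\mathbf Ef^2$ by exchangeability. By (10), $\varepsilon-X_{j+1}^Tw_j=(1+h)(\varepsilon-f)$. Using $(1+h)^2\le1+3h$, (12) and $\gamma\le\frac16$, we get

$$\mathbf E\|w_j\|_H^2=\mathbf E[(1+h)^2(\varepsilon-f)^2]-\mathbf E\varepsilon^2\le-\mathbf Ef^2+6\,\mathbf E[h\varepsilon^2]+6\gamma\,\mathbf Ef^2\le6\tau.\tag{15}$$

The case $j=b$ is the claim.

*Item 4.* The Efron-Stein inequality and (10) give, for every $u$,

$$\operatorname{Var}(u^Tw_b)\le b\,\mathbf E\big(u^T(w_b-w_{b-1})\big)^2\le2b\gamma^2\,\mathbf E\Big[(u^TR_{b-1}X_b)^2\big(\varepsilon_b^2+(X_b^Tw_{b-1})^2\big)\Big].$$

By Assumption A1 and (14), $\operatorname{Cov}\zeta\preceq2b\gamma^2G_{b-1}+F\preceq4\gamma M+F$, where

$$F=2b\gamma^2\,\mathbf E\big[(X_b^Tw_{b-1})^2R_{b-1}X_bX_b^TR_{b-1}\big].$$

Finally, $\|R_{b-1}X_b\|\le1$ and (15) give $\operatorname{tr}F\le2b\gamma^2\,\mathbf E\|w_{b-1}\|_H^2\le12b\gamma^2\tau$. ∎
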